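# Reproducing Centralized SGD in Federated Learning via Pathwise Objective Rectification

Claude

*Autonomous unpublished manuscript*

**Abstract**

Federated methods are designed to imitate centralized training, yet their guarantees usually concern a loss value or a gradient norm. We ask how many rounds are needed to recover the centralized run itself: every iterate of SGD on the pooled data, for the minibatches actually drawn. Suppose the losses are convex and $L$-smooth, the client risks have Hessian dissimilarity $\delta$, and a random $m$ of the $n$ clients appear in each round. For $T$ steps of size $\eta\le 1/(4L)$, with $\tau=\eta T$, the answer is
$$K_\star=\frac nm+\sqrt{\delta\tau}+\frac1m\min\Big\{n^{3/4}\sqrt{\delta\tau},\ \sqrt{nL\tau}\Big\}$$
up to logarithmic factors. Our method, PathRect, attains this bound with logarithmic dependence on the accuracy. It assumes no bound on gradient heterogeneity or gradient noise. The matching lower bound allows unlimited local computation, arbitrary encodings, and a bit budget exponential in the dimension.

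## 1 Introduction

The benchmark for Federated Learning (FL) is the model that would have been trained on the pooled data. Lu *et al.* [2026] make this benchmark the design principle of HaFedHo, in which each client adds to its loss a linear Taylor model of the missing losses. They aim to imitate centralized training even when few clients participate. Their convergence theorem, however, bounds an average gradient norm under bounded gradient dissimilarity, and they report a remaining gap to centralized accuracy.

Even convergence to a minimizer would not make the two models equal. A loss can have many minimizers, and centralized training is often stopped early. The model it returns depends on the whole optimization path.

Reproducing that path appears expensive. Direct simulation takes at least $T$ rounds, and Picard iteration takes on the order of $L\tau$. Local training should help when clients are similar, but there are two obstacles. First, a minibatch loss need not resemble any client's risk, even when all the risks coincide. Second, the equation of a training path is not a gradient equation, so accelerated minimization methods do not apply to it directly.

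We remove both obstacles and determine the cost of imitation. Our contributions are the following.

- **Minibatch noise costs only logarithms.** A random SGD path is the limit of a geometrically convergent sequence of paths. Computing each one requires one gradient per minibatch and the solution of an equation involving only the average risk (Proposition 1).
- **Local training reproduces the path.** PathRect recovers all $T$ iterates in $\widetilde O(K_\star)$ rounds (Theorem 1). With full participation this is $\widetilde O(1+\sqrt{\delta\tau})$, which is polylogarithmic when $\delta\tau=O(1)$.
- **No protocol does better.** We prove an $\Omega(K_\star)$ lower bound with no span or oracle restriction (Theorem 2). It holds even if only the standard loss guarantee of gradient descent must be matched.

## 2 Preliminaries

### 2.1 Federated Learning

Each of $n\ge2$ clients holds a finite dataset $D_i$, all of the same size. The client risks and the global risk are
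$$f_i(w)=\frac1{|D_i|}\sum_{\xi\in D_i}\ell(w,\xi),\qquad F(w)=\frac1n\sum_{i=1}^nf_i(w),\qquad w\in\mathbb R^d .$$
In each round a uniformly random *cohort* of $m$ clients appears, independently of everything else. The server, which has no data, sends messages to the cohort. Its members compute and reply.

A *census* puts a request to every client and waits until all have answered. It is unfinished after $k$ rounds with probability at most $n(1-m/n)^k$. Its expected length is therefore $O(P)$, where $P=(n/m)\log(2n)$.

### 2.2 Data-centralized Training

Let $B_0,\dots,B_{T-1}$ be independent, uniformly random subsets of size $B$ of the pooled data. Let $\ell_t$ be the average loss on $B_t$. The centralized run is
$$w_0=0,\qquad w_{t+1}=w_t-\eta\nabla\ell_t(w_t).\tag{1}$$
Full batches give gradient descent. The batch indices are public, while the examples stay with their owners. We write $\tau=\eta T$ and $R^2=\max_t\mathbb E\|w_t\|^2$.

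## 3 Related Works

We arrange earlier work by what it computes and by how its optimality is established.

**Minimization with Rectified Objectives.** Linear corrections to a local loss appear in DANE [Shamir *et al.*, 2014], SCAFFOLD [Karimireddy *et al.*, 2020] and HaFedHo. For $\mu$-strongly convex risks, Kovalev *et al.* [2022] obtain $\widetilde O(\sqrt{\delta/\mu})$ rounds with full participation. With client sampling, Lin *et al.* [2023] obtain $\widetilde O(n+n^{3/4}\sqrt{\delta/\mu})$ client contacts. Smoothness alone gives $\widetilde O(n+\sqrt{nL/\mu})$ [Allen-Zhu, 2017]. Jiang *et al.* [2024], Tovmasyan *et al.* [2026] and Wang [2026] study other forms of partial participation under similarity. These works seek a small loss and do not reproduce (1).

**Parallel-in-Time Simulation.** Correcting a cheap model with parallel evaluations along a draft path is the idea of parareal [Lions *et al.*, 2001]. Picard methods for Langevin dynamics use time windows of length about $1/L$, so their depth is at least proportional to $L\tau$ [Anari *et al.*, 2024; Zhou and Sugiyama, 2025]. Gonzalez *et al.* [2025] analyze Gauss–Newton methods for stable dynamics, and Araújo *et al.* [2026] apply multigrid to gradient descent. We know of no published bound for reproducing an SGD path in terms of the similarity of client risks.

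**Lower Bounds.** Arjevani and Shamir [2015] and Lin *et al.* [2023] restrict how iterates are formed. Woodworth and Srebro [2016] restrict access to gradient and proximal oracles. We give clients their entire losses and embed pointer chasing in a convex chain. The information argument adapts those of Nisan and Wigderson [1993] and Yehudayoff [2020].

**Borrowed Techniques.** Proposition 1 is a nonlinear, algorithmic relative of the perturbation expansions for linear stochastic approximation [Aguech *et al.*, 2000; Bach and Moulines, 2013]. Our momentum step combines accelerated extragradient [Monteiro and Svaiter, 2013; Kovalev *et al.*, 2022] with the correction of Tseng [2000]. Chen *et al.* [2017] accelerated the gradient part of a monotone problem under smoothness. We also use the estimator of Johnson and Zhang [2013] and the nesting principle of Catalyst [Lin *et al.*, 2015].

## 4 Methodology

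### 4.1 Motivation

A *draft* is a sequence $x=(x_0,\dots,x_T)$ of square-integrable random vectors, where $x_t$ depends only on $B_0,\dots,B_{t-1}$ and on auxiliary randomness independent of the batches. One census provides every $\nabla\ell_t(x_t)$. We then need to predict how these gradients change when the draft moves.

Suppose first that $F$ is available for this prediction. Set $h=1/(4L)$ and draw fresh independent coins $\chi_0,\dots,\chi_{T-1}\in\{0,1\}$ with mean $\eta/h$. Starting from $\bar x_0=0$, define
$$y_t=\bar x_t-h\big(\nabla F(y_t)-\nabla F(x_t)\big),\qquad \bar x_{t+1}=\bar x_t+\chi_t(y_t-\bar x_t)-\eta\nabla\ell_t(x_t).\tag{2}$$
The first equation is a proximal step, and it has to be solved only when $\chi_t=1$. The centralized path is a fixed point of $x\mapsto\bar x$. We measure the distance to it by
$$V(x)^2=\eta h\sum_{t<T}\mathbb E\|\nabla\ell_t(x_t)-\nabla\ell_t(w_t)\|^2,\qquad U(x)^2=\max_t\mathbb E\|x_t-w_t\|^2 .$$

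**Proposition 1.** *Under Assumptions 1 and 2 below, every draft satisfies $V(\bar x)\le0.7\,V(x)$ and $U(\bar x)\le V(x)$.*

*Proof.* See Supplement A. □

The contraction factor does not depend on $T$. It remains to compute $\bar x$ when no participant knows $F$.

### 4.2 PathRect: The Proposed Method

**Reduction to a Random Grid.** Let $t_1<\dots<t_N$ be the times with $\chi_t=1$. Put $t_0=0$, $t_{N+1}=T$ and $Y^*_0=0$. By (2), the points $Y_j^*=y_{t_j}$ solve
$$Y_j^*-Y_{j-1}^*+h\nabla F(Y_j^*)=b_j,\qquad b_j=h\nabla F(x_{t_j})-\eta\sum_{t_{j-1}\le s<t_j}\nabla\ell_s(x_s).\tag{3}$$
They determine the new draft through
$$\bar x_t=Y_j^*-\eta\sum_{t_j\le s<t}\nabla\ell_s(x_s),\qquad t_j<t\le t_{j+1}.\tag{4}$$

**A Monotone Equation for the Path.** Give $(\mathbb R^d)^N$ the inner product $\langle Y,Z\rangle=\sum_j\omega^j\langle Y_j,Z_j\rangle$, where $\omega=N/(N+1)$. The weights lie in $[1/e,1]$. With $Y_0=0$, define
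$$A(Y)_j=2(N+1)(Y_j-Y_{j-1}-b_j),\qquad \Phi_i(Y)=2(N+1)h\sum_j\omega^jf_i(Y_j),$$
and let $\Phi=\frac1n\sum_i\Phi_i$. Taking gradients in this inner product, (3) becomes
$$A(Y^*)+\nabla\Phi(Y^*)=0.\tag{5}$$
The affine map $A$ is $1$-strongly monotone, because
$$2\sum_j\omega^j\langle Y_j-Y_{j-1},Y_j\rangle\ge\sum_j\omega^j\big(\|Y_j\|^2-\|Y_{j-1}\|^2\big)\ge(1-\omega)\|Y\|^2.$$

We describe an equation of the form (5) by the following parameters. Each $\Phi_i$ is convex and $\beta$-smooth. Each $\nabla(\Phi_i-\Phi)$ is $\kappa_i$-Lipschitz, with $\frac1n\sum_i\kappa_i^2\le\kappa^2$. We set
$$\nu=\min\{\kappa^2,\beta\},\qquad\Lambda=1+\operatorname{Lip}(A)+\beta .$$
For (3), Assumption 3 below gives $(\beta,\kappa_i,\kappa)=2(N+1)h\,(L,\delta_i,\delta)$, and $\Lambda=O(T)$.

**Rectified Local Training.** After a census at a snapshot $S$, a fresh cohort $\mathcal M$ estimates $\nabla\Phi(X)$ in one round by
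$$G_S(X)=\nabla\Phi(S)+\frac1m\sum_{i\in\mathcal M}\big(\nabla\Phi_i(X)-\nabla\Phi_i(S)\big).$$
Given $X=(1-\theta)Y+\theta Z$ and $g=G_S(X)$, one client $i$ solves
$$\widetilde Z=Z-\theta\Big(A(\widetilde Z)+\nabla\Phi_i\big((1-\theta)Y+\theta\widetilde Z\big)-\nabla\Phi_i(X)+g\Big).\tag{6}$$
This system is lower triangular. The client solves it by $N$ successive proximal steps, each on $f_i$ plus a linear term. These objectives have the form used in HaFedHo, but the linear term now changes along the path.

**Algorithm 1: PathRect** (with the convention $1/0=\infty$)

*Main loop.* Start from $x\equiv0$ and repeat $\lceil4\log(2T/\varepsilon)\rceil$ phases:

1. Draw the coins. Collect all $\nabla\ell_t(x_t)$ and $\nabla F(x_{t_j})$ in a census.
2. If $N\ge1$, apply SOLVE to (5) with start $(x_{t_j})_j$ and accuracy $1/(40T)$.
3. Replace $x$ by (4), using the returned approximation in place of $Y^*$.

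*LOCAL, with accuracy $\gamma$.* Set $Y=Z=$ start and $\theta=\min\{\frac12,\frac1{3\sqrt\kappa},\frac m{300\nu}\}$. Run $\lceil\log_2(2\Lambda/\gamma^2)\rceil$ epochs and return $Y$. An epoch sets $S=Y$, obtains $\nabla\Phi(S)$ by a census, and repeats $\lceil4/\theta\rceil$ times:

1. Set $X=(1-\theta)Y+\theta Z$ and obtain $g=G_S(X)$.
2. Wait for a client with $\kappa_i\le2\kappa$, which solves (6).
3. Set $Y\leftarrow(1-\theta)Y+\theta\widetilde Z$. Then use a fresh cohort to set $Z\leftarrow Z-\theta(A(\widetilde Z)+G_S(Y))$.

*SOLVE, with accuracy $\gamma$.* If $\nu\le16n$, call LOCAL. Otherwise set $Y=Z=$ start and $\theta=\max\{n^{1/4}/\sqrt\kappa,\sqrt{n/\beta}\}$. Repeat the following $\lceil(2/\theta)\log(2\Lambda/\gamma^2)\rceil$ times and return $Y$:

1. Obtain $\widetilde Z$ from LOCAL, with start $Z$ and accuracy $1/(3\Lambda)$, on the equation defined by
$$A'(W)=W-Z+\theta A(W),\qquad\Phi_i'(W)=\Phi_i((1-\theta)Y+\theta W).\tag{7}$$
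2. Set $Y\leftarrow(1-\theta)Y+\theta\widetilde Z$. Then use a census to set $Z\leftarrow Z-\theta(A(\widetilde Z)+\nabla\Phi(Y))$.

### 4.3 Theoretical Analysis

**Assumption 1** (Convexity and Smoothness)**.** *Every $\ell(\cdot,\xi)$ is convex and has an $L$-Lipschitz gradient.*

**Assumption 2** (Step Size)**.** *$0<\eta\le1/(4L)$.*

**Assumption 3** (Hessian Dissimilarity)**.** *Each $\nabla(f_i-F)$ is $\delta_i$-Lipschitz, for known numbers satisfying $\frac1n\sum_i\delta_i^2\le\delta^2\le L^2$.*

Assumption 3 concerns client risks and places no condition on individual examples. Under Assumption 1 it always holds with $\delta_i=L$.

**Definition 1** (Reproduction)**.** *An output $(\hat w_t)_{t\le T}$ is an $\varepsilon$-reproduction of (1) if $\mathbb E\max_t\|\hat w_t-w_t\|^2\le\varepsilon^2R^2$.*

**Theorem 1** (Reproduction of Centralized SGD)**.** *Under Assumptions 1–3, for every $\varepsilon\in(0,1)$, PathRect returns an $\varepsilon$-reproduction. Its expected number of rounds is*
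$$O\big(K_\star\,\log(2T/\varepsilon)\,\log^2(2T)\,\log(2n)\big).$$
*The expected number of $d$-dimensional vectors transmitted is $\widetilde O\big(TB+mK_\star(1+L\tau)\big)$.*

*Proof.* See Supplements B and C. □

**Analysis:** Both paths in Definition 1 use the same minibatches. Any Lipschitz statistic of the centralized path is therefore recovered, whether or not it is related to the training loss.

For the converse, all client messages are written on a public board. A present client may write any function of its data, the earlier board, the participation schedule and a public random seed. The stopping decision and the output depend on the board, the schedule and the seed. We call this a *$b$-bit protocol* if, for each seed and schedule, at most $2^b$ final boards are possible.

**Theorem 2** (Optimality)**.** *There are absolute constants $c,C>0$ with the following property. Fix $n\ge2$, $1\le m\le n$, $0\le\delta\le L$, $\eta\le1/(4L)$, integers $T,b\ge1$, and*
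$$d\ge C(1+\delta\tau)^{3/2}\log\big(2b(1+\delta\tau)\big).$$
*There is a finite family of full-batch instances satisfying Assumptions 1–3 such that any $b$-bit protocol needs at least $cK_\star$ expected rounds on some member, if its output satisfies (i) on every member or (ii) on every member:*

*(i) $\mathbb E\|\hat w-w_T\|^2\le R^2/400$.*

*(ii) $\mathbb EF(\hat w)-\min F\le\operatorname{dist}(0,\arg\min F)^2/\tau$, where $L\tau\ge3$.*

*Proof.* See Supplement D. □

**Analysis:** The two theorems match in a common model. Fix all parameters other than $d$ and $b$. PathRect uploads a bounded number of vectors, and each of its operations is Lipschitz in the earlier uploads, with dimension-free constants. On the hard family, $\|\nabla f_i(0)\|$ and $1/R$ are bounded independently of $d$ and $b$. Rounding each uploaded coordinate to $O(\log d)$ bits therefore preserves (i). This gives $b=O(d\log d)$, whereas Theorem 2 permits $b=e^{\Omega(d)}$.

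## 5 Consequences

**Communication Efficiency.** Consider single-example SGD on $T$ pooled examples, with $\eta=1/(4L\sqrt T)$. Suppose $\delta=O(L\sqrt{n/T})$, the order obtained for randomly split quadratic losses up to a logarithm [Shamir *et al.*, 2014]. With full participation, PathRect uses $\widetilde O(n^{1/4})$ rounds, compared with order $\sqrt T$ for Picard iteration. Once $T\ge n^{5/2}$, its total traffic is $\widetilde O(T)$ vectors, as for direct simulation.

**Low Participation.** If $\delta\tau\le\sqrt n$, then $K_\star=\Theta(n/m+\sqrt{\delta\tau})$. If also $m/n\le(\delta\tau)^{-1/2}$, reproducing the run costs only a polylogarithmic factor more than hearing once from every client.

**The Role of Random Order.** Theorem 1 fails for adversarially ordered batches. Take the family of Theorem 2 with $\delta=L$, and give client $i$ two examples with losses $f_i$ and $\frac L2\|w\|^2-f_i$. Both are convex and $L$-smooth, and all client risks now coincide. Run $T$ steps on the batch of first examples and then $T$ steps on the batch of second examples. Every example is used equally often, yet approximating $w_T$ as in (i) takes $\Omega(\sqrt{L\tau})$ rounds, even with full participation. With independent batches, polylogarithmically many rounds suffice on the same data.

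## 6 Limitations and Future Work

**Scope.** The results cover convex losses and independently drawn minibatches. They do not cover neural networks or random reshuffling, and we report no experiments.

**Other Resources.** Optimality concerns rounds, up to logarithms. Messages contain paths of about $L\tau$ vectors, and clients perform exact proximal steps. We have not determined the least traffic or local work compatible with $\widetilde O(K_\star)$ rounds.

## 7 Conclusion

For smooth convex losses, rectified local training can recover centralized SGD iterate by iterate. The cost is $\widetilde\Theta(K_\star)$ rounds at every participation rate. In the worst case, matching only the loss guarantee of gradient descent already requires that many rounds.

## References

[Aguech *et al.*, 2000] R. Aguech, E. Moulines, and P. Priouret. On a perturbation approach for the analysis of stochastic tracking algorithms. *SIAM J. Control Optim.*, 2000.

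[Allen-Zhu, 2017] Z. Allen-Zhu. Katyusha: The first direct acceleration of stochastic gradient methods. In *STOC*, 2017.

[Anari *et al.*, 2024] N. Anari, S. Chewi, and T.-D. Vuong. Fast parallel sampling under isoperimetry. In *COLT*, 2024.

[Araújo *et al.*, 2026] G. H. M. Araújo, O. A. Krzysik, and H. De Sterck. Parallel-in-iteration optimization using multigrid reduction-in-time. arXiv:2603.20879, 2026.

[Arjevani and Shamir, 2015] Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. In *NeurIPS*, 2015.

[Bach and Moulines, 2013] F. Bach and E. Moulines. Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. In *NeurIPS*, 2013.

[Chen *et al.*, 2017] Y. Chen, G. Lan, and Y. Ouyang. Accelerated schemes for a class of variational inequalities. *Math. Program.*, 2017.

[Gonzalez *et al.*, 2025] X. Gonzalez, L. Kozachkov, D. M. Zoltowski, K. L. Clarkson, and S. Linderman. Predictability enables parallelization of nonlinear state space models. arXiv:2508.16817, 2025.

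[Jiang *et al.*, 2024] X. Jiang, A. Rodomanov, and S. U. Stich. Stabilized proximal-point methods for federated optimization. arXiv:2407.07084, 2024.

[Johnson and Zhang, 2013] R. Johnson and T. Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In *NeurIPS*, 2013.

[Karimireddy *et al.*, 2020] S. P. Karimireddy, S. Kale, M. Mohri, S. Reddi, S. Stich, and A. T. Suresh. SCAFFOLD: Stochastic controlled averaging for federated learning. In *ICML*, 2020.

[Kovalev *et al.*, 2022] D. Kovalev, A. Beznosikov, E. Borodich, A. Gasnikov, and G. Scutari. Optimal gradient sliding and its application to optimal distributed optimization under similarity. In *NeurIPS*, 2022.

[Lin *et al.*, 2015] H. Lin, J. Mairal, and Z. Harchaoui. A universal catalyst for first-order optimization. In *NeurIPS*, 2015.

[Lin *et al.*, 2023] D. Lin, Y. Han, H. Ye, and Z. Zhang. Stochastic distributed optimization under average second-order similarity: Algorithms and analysis. In *NeurIPS*, 2023.

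[Lions *et al.*, 2001] J.-L. Lions, Y. Maday, and G. Turinici. Résolution d'EDP par un schéma en temps « pararéel ». *C. R. Acad. Sci. Paris*, 2001.

[Lu *et al.*, 2026] J. Lu, B. Li, Z. Gu, P. Fang, Z. Zhao, and J. Chen. Harmonizing federated heterogeneous optimization via adaptive objective rectification. 2026.

[Monteiro and Svaiter, 2013] R. D. C. Monteiro and B. F. Svaiter. An accelerated hybrid proximal extragradient method for convex optimization and its implications to second-order methods. *SIAM J. Optim.*, 2013.

[Nisan and Wigderson, 1993] N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.

[Shamir *et al.*, 2014] O. Shamir, N. Srebro, and T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. In *ICML*, 2014.

[Tovmasyan *et al.*, 2026] Z. Tovmasyan, S. Hanzely, E. Shulgin, P. Richtárik, and S. U. Stich. SCAFFOLD under Hessian similarity: Sharp convergence rates. arXiv:2610.35663, 2026.

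[Tseng, 2000] P. Tseng. A modified forward-backward splitting method for maximal monotone mappings. *SIAM J. Control Optim.*, 2000.

[Wang, 2026] R. Wang. Hessian-similar optimization with capped participation: Lower bounds and virtual masters. arXiv:2610.33835, 2026.

[Woodworth and Srebro, 2016] B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. In *NeurIPS*, 2016.

[Yehudayoff, 2020] A. Yehudayoff. Pointer chasing via triangular discrimination. *Combin. Probab. Comput.*, 2020.

[Zhou and Sugiyama, 2025] H. Zhou and M. Sugiyama. Parallel simulation for log-concave sampling and score-based diffusion models. In *ICML*, 2025.

## Supplementary Material

We use two standard inequalities for a convex $L$-smooth function $f$:
$$\|\nabla f(x)-\nabla f(y)\|^2\le L\langle\nabla f(x)-\nabla f(y),x-y\rangle,\tag{8}$$
$$\|\nabla f(x)-\nabla f(y)\|^2\le2L\big(f(x)-f(y)-\langle\nabla f(y),x-y\rangle\big).\tag{9}$$

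### A. Proof of Proposition 1

Let $\mathbb E_t$ condition on the auxiliary randomness of the draft and on $B_s,\chi_s$ for $s<t$. These determine $w_t,x_t,\bar x_t$ and $y_t$. Put
$$e_t=\bar x_t-w_t,\qquad g_t=\nabla\ell_t(x_t)-\nabla\ell_t(w_t),$$
$$u_t=\mathbb E_tg_t=\nabla F(x_t)-\nabla F(w_t),\qquad v_t=\nabla F(y_t)-\nabla F(w_t).$$
Equations (1) and (2) give
$$e_{t+1}=e_t-h\chi_t(v_t-u_t)-\eta g_t,\qquad e_t=y_t-w_t+h(v_t-u_t).\tag{10}$$
The coin $\chi_t$ has mean $\eta/h$ and is independent of $B_t$. Hence
$$\mathbb E_t\|e_{t+1}\|^2=\|e_t\|^2-2\eta\langle v_t,e_t\rangle+\eta h\|v_t-u_t\|^2+2\eta^2\langle v_t-u_t,u_t\rangle+\eta^2\mathbb E_t\|g_t\|^2 .$$
Substitute the second identity of (10) into $\langle v_t,e_t\rangle$, and use
$$\|v-u\|^2-2\langle v,v-u\rangle=\|u\|^2-\|v\|^2,\qquad2\langle v-u,u\rangle\le\|v\|^2-\|u\|^2.$$
Since $\eta\le h$ and $\|u_t\|^2\le\mathbb E_t\|g_t\|^2$, we obtain
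$$\begin{aligned}\mathbb E_t\|e_{t+1}\|^2-\|e_t\|^2+2\eta\langle v_t,y_t-w_t\rangle&\le\eta(h-\eta)\big(\|u_t\|^2-\|v_t\|^2\big)+\eta^2\mathbb E_t\|g_t\|^2\\&\le\eta h\,\mathbb E_t\|g_t\|^2 .\end{aligned}$$
The inner product on the left is nonnegative, and $e_0=0$. Summing gives
$$U(\bar x)\le V(x),\qquad 2\eta\sum_t\mathbb E\langle v_t,y_t-w_t\rangle\le V(x)^2.$$
Apply (8) to $\ell_t$ at $y_t,w_t$ and take $\mathbb E_t$. This yields
$$V(y)^2\le\eta hL\sum_t\mathbb E\langle v_t,y_t-w_t\rangle\le\tfrac18V(x)^2 .$$
Finally, $\|\nabla\ell_t(\bar x_t)-\nabla\ell_t(y_t)\|\le Lh\|v_t-u_t\|\le(\|v_t\|+\|u_t\|)/4$. The inequalities of Minkowski and Jensen give
$$V(\bar x)\le\tfrac54V(y)+\tfrac14V(x)\le0.7\,V(x).\qquad\square$$

### B. Solving the Path Equation

Consider any equation (5) with the properties listed in Section 4.2. Strong monotonicity gives a unique solution $Y^*$. Define
$$\phi(Y)=\Phi(Y)-\Phi(Y^*)-\langle\nabla\Phi(Y^*),Y-Y^*\rangle,$$
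$$\Psi=\phi(Y)+\tfrac12\|Y-Y^*\|^2+\tfrac12\|Z-Y^*\|^2 .$$
We always have $\|Y-Y^*\|^2\le2\Psi$. At the start $Y=Z=Y^0$, we have $\Psi\le\Lambda\|Y^0-Y^*\|^2$. An output $Y$ has *accuracy* $\gamma$ if $\mathbb E\|Y-Y^*\|^2\le\gamma^2\|Y^0-Y^*\|^2$.

**Lemma 1** (Momentum Step)**.** *Let $0<\theta\le1/2$. For arbitrary $\widetilde Z$ and $\zeta$, put*
$$Y^+=(1-\theta)Y+\theta\widetilde Z,\qquad Z^+=Z-\theta\big(A(\widetilde Z)+\nabla\Phi(Y^+)+\zeta\big).$$
*Then*
$$\Psi^+\le(1-\tfrac\theta2)\Psi+\tfrac12\|Z^+-\widetilde Z\|^2-\tfrac14\|\widetilde Z-Z\|^2-\theta\langle\zeta,\widetilde Z-Y^*\rangle .\tag{11}$$

*Proof.* Convexity and $\phi(Y^*)=0$ give
$$\phi(Y^+)\le(1-\theta)\phi(Y)+\theta\langle\nabla\phi(Y^+),\widetilde Z-Y^*\rangle.$$
By (5), $\theta\nabla\phi(Y^+)=Z-Z^+-\theta(A(\widetilde Z)-A(Y^*))-\theta\zeta$. Strong monotonicity of $A$ now gives
$$\phi(Y^+)\le(1-\theta)\phi(Y)+\langle Z-Z^+,\widetilde Z-Y^*\rangle-\theta\|\widetilde Z-Y^*\|^2-\theta\langle\zeta,\widetilde Z-Y^*\rangle .$$
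The first inner product equals
$$\tfrac12\big(\|Z-Y^*\|^2-\|Z^+-Y^*\|^2+\|Z^+-\widetilde Z\|^2-\|\widetilde Z-Z\|^2\big).$$
Add the inequality $\frac12\|Y^+-Y^*\|^2\le\frac{1-\theta}2\|Y-Y^*\|^2+\frac\theta2\|\widetilde Z-Y^*\|^2$. The remaining term $-\frac\theta2\|\widetilde Z-Y^*\|^2$ is at most $-\frac\theta4\|Z-Y^*\|^2+\frac\theta2\|\widetilde Z-Z\|^2$. Since $\theta\le1/2$, this proves (11). □

**Lemma 2** (LOCAL)**.** *LOCAL has accuracy $\gamma\le1$ and uses $O\big((P+\sqrt\kappa+\nu/m)\log(\Lambda/\gamma)\big)$ expected rounds.*

*Proof.* Define
$$\sigma(X)^2=\frac1n\sum_i\|\nabla(\Phi_i-\Phi)(X)-\nabla(\Phi_i-\Phi)(Y^*)\|^2 .$$
The function $\sigma$ is $\kappa$-Lipschitz and vanishes at $Y^*$. A variance is at most a second moment, so (9) also gives $\sigma^2\le2\beta\phi$. Thus $\sigma(Y)^2\le2\nu\Psi$. The estimator $G_S(X)$ is unbiased, with variance at most $(\sigma(X)+\sigma(S))^2/m$.

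Condition on the start of an epoch, where the potential is $\Psi_0$. Then $\sigma(S)^2\le2\nu\Psi_0$. In one step, let $\zeta_0$ and $\zeta$ be the estimation errors at $X$ and $Y^+$, and put $\Delta=\|\widetilde Z-Z\|$. Since $\|Y^+-X\|=\theta\Delta$, we have $\sigma(X)\le\sigma(Y^+)+\kappa\theta\Delta$ pointwise. Therefore
$$\mathbb E\|\zeta\|^2\le\frac{4\nu}m(\mathbb E\Psi^++\Psi_0),\qquad\mathbb E\|\zeta_0\|^2\le\frac{6\nu}m(\mathbb E\Psi^++\Psi_0)+3\kappa^2\theta^2\,\mathbb E\Delta^2 .$$
Subtracting (6) from the update of $Z$ gives
$$Z^+-\widetilde Z=\theta\big(\nabla(\Phi_i-\Phi)(Y^+)-\nabla(\Phi_i-\Phi)(X)+\zeta_0-\zeta\big).$$
The gradient difference has norm at most $2\kappa\theta\Delta$. By the choice of $\theta$,
$$\begin{aligned}\tfrac12\mathbb E\|Z^+-\widetilde Z\|^2&\le\tfrac{21}2\kappa^2\theta^4\,\mathbb E\Delta^2+\frac{15\theta^2\nu}m(\mathbb E\Psi^++\Psi_0)\\&\le\tfrac14\mathbb E\Delta^2+\tfrac\theta{20}(\mathbb E\Psi^++\Psi_0).\end{aligned}$$
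The last term of (11) has mean zero, because its cohort is drawn after $\widetilde Z$ is fixed. Rearranging (11) gives
$$\mathbb E\Psi^+\le(1-0.45\,\theta)\,\mathbb E\Psi+0.06\,\theta\,\Psi_0.$$
After $\lceil4/\theta\rceil$ steps, $\mathbb E\Psi\le(e^{-1.8}+2/15)\Psi_0\le\Psi_0/2$. The prescribed number of epochs therefore gives accuracy $\gamma$.

At least three quarters of the clients satisfy $\kappa_i\le2\kappa$, so a step takes $O(1)$ expected rounds. An epoch takes $O(P+1/\theta)$. □

**Lemma 3** (SOLVE)**.** *SOLVE has accuracy $\gamma\le1$. Its expected number of rounds is*
$$O\Big(\Big[\frac nm+\sqrt\kappa+\frac{\min\{n^{3/4}\sqrt\kappa,\sqrt{n\beta}\}}m\Big]\log(2n)\,\log\Lambda\,\log\frac\Lambda\gamma\Big).$$

*Proof.* Note that $\Lambda\ge2$. If $\nu\le16n$, apply Lemma 2. Otherwise $\theta\le1/2$. The map $A'$ in (7) is $1$-strongly monotone, and the parameters of that equation are
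$$\kappa'=\theta^2\kappa,\qquad\beta'=\theta^2\beta,\qquad\nu'=\min\{\theta^4\kappa^2,\theta^2\beta\}=n,\qquad\Lambda'\le2\Lambda .$$
By Lemma 2, each outer step takes $O((P+\theta\sqrt\kappa)\log\Lambda)$ expected rounds.

Condition on the start of an outer step, and let $W^*$ solve its subproblem. The map $A'+\nabla\Phi'$ is $\Lambda$-Lipschitz, vanishes at $W^*$, and equals $\widetilde Z-Z^+$ at $\widetilde Z$. Hence
$$\|Z^+-\widetilde Z\|\le\Lambda\|\widetilde Z-W^*\|.$$
Also $\|\widetilde Z-Z\|^2\ge\frac12\|Z-W^*\|^2-\|\widetilde Z-W^*\|^2$. Accuracy $1/(3\Lambda)$ therefore implies
$$\mathbb E\Big[\tfrac12\|Z^+-\widetilde Z\|^2-\tfrac14\|\widetilde Z-Z\|^2\Big]\le\Big(\frac{\Lambda^2/2+1/4}{9\Lambda^2}-\frac18\Big)\|Z-W^*\|^2\le0 .$$
Lemma 1 with $\zeta=0$ gives $\mathbb E\Psi^+\le(1-\theta/2)\Psi$, which proves the accuracy claim. There are $O(\theta^{-1}\log(\Lambda/\gamma))$ outer steps, and $\theta^{-1}=\min\{\sqrt\kappa/n^{1/4},\sqrt{\beta/n}\}$. Multiplying proves the bound on rounds. □

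### C. Proof of Theorem 1

**Every phase returns a draft.** The solver uses only coordinatewise linear combinations, coordinatewise gradients, the lower triangular maps $A$ and $A'$, and the triangular solves (6). Its iteration counts and choices of clients depend only on the known parameters, the coins and the cohorts.

Given this randomness, its $j$-th output $\widehat Y_j$ is a function of $b_1,\dots,b_j$ and $x_{t_1},\dots,x_{t_j}$. It therefore depends only on batches before time $t_j$. By (4), the new sequence $\hat x$ is a draft, so Proposition 1 applies in every phase.

**Every phase contracts.** Put $E(x)=\max\{V(x),U(x)/2\}$. By (10), $(y_t-w_t)+hv_t=e_t+hu_t$. Since $\langle v_t,y_t-w_t\rangle\ge0$,
$$\|y_t-w_t\|\le\|e_t\|+\tfrac14\|x_t-w_t\|.$$
Proposition 1 then gives $(\mathbb E\|x_t-y_t\|^2)^{1/2}\le V(x)+\frac54U(x)\le3.5\,E(x)$.

Apply Lemma 3 conditionally on the batches, the coins and the draft. Removing the weights costs less than a factor $2$ in norm, so
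$$\Big(\mathbb E\sum_j\|\widehat Y_j-Y_j^*\|^2\Big)^{1/2}\le\frac{3.5\sqrt T}{20T}E(x)=\frac{0.175}{\sqrt T}E(x).$$
By (4), the same bound holds for $(\mathbb E\|\hat x_t-\bar x_t\|^2)^{1/2}$ at every $t$. As $L\sqrt{\eta h}\le1/4$, Proposition 1 gives
$$V(\hat x)\le(0.7+0.175/4)E(x),\qquad U(\hat x)\le1.175\,E(x).$$
Thus $E(\hat x)\le\frac34E(x)$. Initially $E\le\sqrt TR$, and $x_0=w_0$ throughout. After $k$ phases,
$$\mathbb E\max_t\|x_t-w_t\|^2\le T\,U(x)^2\le4T^2(3/4)^{2k}R^2.$$
This is at most $\varepsilon^2R^2$ for $k=\lceil4\log(2T/\varepsilon)\rceil$.

**Cost.** Regard $K_\star$ as a function of $\tau$. Given $N$, Lemma 3 bounds the expected length of a phase by
$$O\big(K_\star((N+1)h)\log^2(2T)\log(2n)\big).$$
The variable $N$ is binomial with mean $\tau/h$. Hence $\varrho=(N+1)h/(\tau+h)$ satisfies $\mathbb E\varrho=1$ and $\mathbb E\varrho^2\le2$. Since $\delta h\le Lh=1/4$,
$$K_\star((N+1)h)\le(1+\varrho)K_\star(\tau+h)=O\big((1+\varrho)K_\star(\tau)\big).$$
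Taking expectations proves the bound on rounds.

In each phase, the minibatch gradients require $O(TB)$ vectors. All other traffic is $O(mN)=O(m\varrho(1+L\tau))$ vectors per round. The bound on $\mathbb E\varrho^2$ gives the stated total. □

### D. Proof of Theorem 2

The family is the union of the instances constructed below. Suppose the protocol takes at most $K$ expected rounds on each. It then stops within $8K$ rounds with probability at least $7/8$.

**Step 1: The term $n/m$.** For a unit vector $e$ and a sign $s$, let
$$f_i(w)=\tfrac L2\|w\|^2-\mathbf 1\{i=1\}\,sLn\langle e,w\rangle.$$
Here $\delta_i=0$, the minimizer is $se$, and $w_T=sRe$. If $K\le n/(64m)$, the protocol stops before client 1 appears with probability at least $3/4$. This event, and the output on it, do not depend on $s$. Averaged over $s$, the squared error is at least $3R^2/4$ and the excess loss is at least $3L/8$. Both (i) and (ii) fail, so $K>n/(64m)$.

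**Step 2: A convex encoding of pointer chasing.** Form two disjoint teams of $q$ clients each, where $q\in\{1,\lfloor n/2\rfloor\}$. Set
$$\alpha=\min\Big\{L,\frac\delta2\sqrt{\frac nq}\Big\},\qquad\lambda=\frac{\alpha q}n,\qquad p_q=\min\Big\{1,\frac{2qm}n\Big\},\qquad J=\lfloor c_0\sqrt{\lambda\tau}\rfloor,$$
with $c_0=10^{-3}$. We will prove that
$$K>J/(128p_q)\qquad\text{whenever }J\ge1.\tag{12}$$

Let $Q=2^{14}J^4b$. Choose unit vectors $u_1,\dots,u_Q$ whose pairwise inner products are at most $c_0/J$ in absolute value. By Hoeffding's inequality and a union bound, normalized random sign vectors provide such a set in dimension $d'=\lceil4J^2c_0^{-2}\log Q\rceil$. Write $w=(w^1,\dots,w^J)\in(\mathbb R^{d'})^J$. Since $J\le\sqrt{\delta\tau}$, the assumed dimension suffices. Unused coordinates are ignored.

Draw independent, uniformly random maps $\pi_1,\dots,\pi_J:[Q]\to[Q]$. Define pointers $a_0=1$ and $a_j=\pi_j(a_{j-1})$. Let $r_1(w)=\|w^1-u_{\pi_1(1)}\|$, and for $j\ge2$ let
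$$r_j(w)=\operatorname{dist}\Big((w^{j-1},w^j),\ \operatorname{conv}\{(u_a,u_{\pi_j(a)}):a\in[Q]\}\Big).$$
Members of the first team know the odd-indexed maps and have loss $\frac\alpha2\sum_{j\text{ odd}}r_j^2$. Members of the second team know the even-indexed maps and have loss $\frac\alpha2\sum_{j\text{ even}}r_j^2$. All other losses are zero. Every example of a client has that client's loss.

Terms of the same parity involve disjoint blocks, so each loss is convex and $\alpha$-smooth. The risk $F=\frac\lambda2\sum_jr_j^2$ is convex and $2\lambda$-smooth, with $2\lambda\le\alpha$. The difference of two convex $\alpha$-smooth functions has an $\alpha$-Lipschitz gradient. We may thus take $\delta_i=\alpha$ for team members and $\delta_i=2\lambda$ for the others, which gives
$$\frac1n\sum_i\delta_i^2\le\frac{2q\alpha^2}n+4\lambda^2\le\frac{4q\alpha^2}n\le\delta^2.$$
Every loss vanishes at $w^*=(u_{a_1},\dots,u_{a_J})$, and $\|w^*\|^2=J$.

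**Step 3: A successful output is close to $w^*$.** For $j\ge2$, consider the linear form
$$\langle u_{a_{j-1}},w^{j-1}\rangle-\langle u_{a_j},w^j\rangle.$$
It vanishes at the vertex indexed by $a_{j-1}$ and is at most $2c_0/J$ at every other vertex. Its norm is $\sqrt2$, so it is at most $2c_0/J+\sqrt2\,r_j$ everywhere. Together with $1-\langle u_{a_1},w^1\rangle\le r_1$, telescoping gives
$$1-\langle u_{a_j},w^j\rangle\le2c_0+\sqrt2\sum_kr_k .$$
Also $\|w^j\|\le1+r_j$. Put $\Sigma=2JF(w)/\lambda$, so that $(\sum_kr_k)^2\le\Sigma$. Then
$$\|w^j-u_{a_j}\|^2=\|w^j\|^2-1+2\big(1-\langle u_{a_j},w^j\rangle\big)\le4c_0+5\sqrt\Sigma+\Sigma .$$
If $\mathbb EF(w)\le J/\tau$, then $\mathbb E\Sigma\le2c_0^2$. Jensen's inequality therefore shows that
$$\mathbb EF(w)\le J/\tau\quad\Longrightarrow\quad\mathbb E\|w-w^*\|^2\le J/64 .\tag{13}$$
Under (ii), this applies directly to $\hat w$.

For (i), convexity, (9) and $\ell_t(w^*)=0$ give
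$$\|w_{t+1}-w^*\|^2\le\|w_t-w^*\|^2-\eta\,\ell_t(w_t).$$
So the distance to $w^*$ never increases, $R\le2\sqrt J$, and some $t<T$ has $\mathbb EF(w_t)\le J/\tau$. By (13), $\mathbb E\|w_T-w^*\|^2\le J/64$. Under either requirement we conclude that
$$\mathbb E\|\hat w-w^*\|^2\le\big(\tfrac18+\tfrac1{10}\big)^2J<J/16 .\tag{14}$$

**Step 4: Pointers must be learned in order.** Fix the seed and the schedule. Put $k_0=0$, and let $k_j$ be the first round after $k_{j-1}$ in which a member of the team holding $\pi_j$ appears. These times are almost surely finite. Let $M_j$ be the board before round $k_j$, with empty messages after the protocol stops. Define
$$\epsilon_j=\mathbb E\,\mathrm{TV}\big(\mathrm{law}(a_j\mid M_j,a_1,\dots,a_{j-1}),\ \mathrm{uniform}\big).$$
The first team is silent before round $k_1$, so $\epsilon_1=0$.

Let $I$ be the input of the team holding $\pi_j$, and $I'$ that of the team holding $\pi_{j+1}$. Let $H$ consist of $M_j$, the pointers $a_1,\dots,a_{j-1}$, and the messages of the latter team in round $k_j$. Fixing $H$ imposes separate constraints on $I$ and $I'$, so they are independent given $H$. For the same reason, adding those last messages does not change the conditional law of $a_j$.

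The team holding $I'$ is absent strictly between rounds $k_j$ and $k_{j+1}$. Thus $(M_{j+1},a_1,\dots,a_j)$ is a function of $(H,I)$, and it determines $H$. Conditioning on it gives $I'$ the same law as conditioning on $H$. Set
$$\psi(a,H)=\mathrm{TV}\big(\mathrm{law}(\pi_{j+1}(a)\mid H),\ \mathrm{uniform}\big)\in[0,1].$$
It follows that
$$\epsilon_{j+1}=\mathbb E\,\psi(a_j,H)\le\epsilon_j+\frac1Q\sum_a\mathbb E\,\psi(a,H).$$
The values $\pi_{j+1}(a)$ are independent, so their mutual informations with $H$ sum to at most the entropy of $H$. That entropy is at most $b+J\log Q$. By the inequalities of Pinsker and Jensen, the last average is at most $\sqrt{(b+J\log Q)/Q}$. Our choice of $Q$ gives, for all $j\le J$,
$$\epsilon_j\le J\sqrt{(b+J\log Q)/Q}\le1/8 .$$
The open balls of radius $1/2$ around the $u_a$ are disjoint. Consequently,
$$\Pr\big(\text{the protocol stops before round }k_j\text{ and }\|\hat w^j-u_{a_j}\|<\tfrac12\big)\le\frac1Q+\epsilon_j\le\frac14 .\tag{15}$$

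**Step 5: Counting rounds.** Suppose $K\le J/(128p_q)$. Among the first $8K$ rounds, the expected number containing a team member is at most $J/16$. By Markov's inequality, $k_{\lceil J/2\rceil}>8K$ with probability at least $7/8$.

Combine this with (15) and the bound on the stopping time. For every $j\ge\lceil J/2\rceil$,
$$\Pr\big(\|\hat w^j-u_{a_j}\|\ge\tfrac12\big)\ge1-\tfrac18-\tfrac18-\tfrac14=\tfrac12 .$$
Averaged over the instances, $\mathbb E\|\hat w-w^*\|^2\ge J/16$. This contradicts (14) and proves (12).

Step 1 covers the case $J=0$, so $K=\Omega(\sqrt{\lambda\tau}/p_q)$ in all cases. For $q=\lfloor n/2\rfloor$ we have $\lambda\ge\delta/4$, which gives $K=\Omega(\sqrt{\delta\tau})$. For $q=1$ we have $\lambda=\min\{L/n,\ \delta/(2\sqrt n)\}$ and $p_q\le2m/n$, which gives
$$K=\Omega\Big(\frac1m\min\big\{\sqrt{nL\tau},\ n^{3/4}\sqrt{\delta\tau}\big\}\Big).$$
Together with Step 1, these bounds give $K=\Omega(K_\star)$. □
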